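# The Exact Expressivity of Graph-to-Set Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph can be replaced, without loss, by a set of points defined up to an orthogonal transformation (Wang, Li and Zhang, 2024). We determine exactly how much of the graph a set encoder recovers, for all encoders built from orthogonal-equivariant bilinear layers and scalar activations. Suppose that features have at most $s$ indices and that a layer couples at most $\nu$ points. Then homomorphisms from a pattern can be counted if and only if the pattern has a branch decomposition of width at most $s$ and *load* at most $(3s+\nu)/2$. Load accounts for the cost of copying an index under orthogonal symmetry. Several sharp statements follow. For $t\ge4$, a set transformer matches the $t$-FWL test exactly when $s\ge\lceil 4t/3\rceil$, whereas order $t+1$ suffices for networks on the adjacency matrix. Attention adds expressivity to DeepSets exactly when $s$ is even. The Point Set Transformer of Wang et al. is equivalent to 2-FWL, and their DeepSet encoder is equivalent to counting homomorphisms from cactus graphs.

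## 1 Introduction

Most graph networks operate on arrays indexed by nodes. Wang, Li and Zhang (2024) asked whether the adjacency matrix can be abandoned instead. They factor a matrix of the graph, regard the rows of the factor as points in $\mathbb R^r$, and apply an $O(r)$-equivariant set encoder. The conversion is lossless, so the expressivity of the approach is decided by the encoder.

Two theories might describe such encoders, and neither does. The first is the Weisfeiler–Leman (WL) theory of graph networks. It assumes that two arrays can be multiplied entry by entry, which is not an $O(r)$-equivariant operation. The second is the theory of tensor field networks, which gives universality in dimension three as the tensor order grows. Here the dimension grows with the graph, and Wang et al. point out that those results do not carry over. They show that their Point Set Transformer (PST) counts short paths and cycles, and they test a Point Set DeepSet (PSDS). They give no upper bound for either model.

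This paper characterizes the whole design space. We classify encoders by their **order** $s$, the number of indices of a feature, and their **arity** $\nu$, the number of points coupled in a layer. A feature of order $s$ takes $O(n^s)$ memory on an $n$-node graph. DeepSets have $\nu=1$ and transformers have $\nu=2$. For every $(s,\nu)$ we determine which graphs are distinguished and which subgraphs are counted (Section 4). Section 5 derives three consequences.

- **Giving up adjacency costs a factor of $4/3$ in the memory exponent.** For $t\ge4$, the least order that matches $t$-FWL is $\lceil4t/3\rceil$ for transformers and $\lceil(4t+1)/3\rceil$ for DeepSets. Conversely, the least FWL dimension that matches order $s$ is $\lfloor3s/2\rfloor-1$.
- **Attention helps only at even orders.** At odd orders, DeepSets and transformers distinguish the same graphs.
- **PST equals 2-FWL, and PSDS equals cactus homomorphism counts.** In particular, the path and cycle lengths in the counting theorems of Wang et al. cannot be increased.

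**Differences from the WL hierarchy.** The WL hierarchy is governed by treewidth. Set encoders depart from it in both directions. One contraction of two order-$s$ tensors can involve $\lfloor 3s/2\rfloor$ nodes, which makes encoders stronger on cliques. However, an equivariant contraction joins indices only in pairs. An index shared by both inputs and the output must first be copied, and the copy occupies a slot. This makes encoders weaker on highly branching patterns. We prove that no amount of depth, width or scalar nonlinearity avoids this cost.

## 2 Preliminary

Graphs are finite, simple and without node features. The input graph $G$ has node set $[n]$, adjacency matrix $A$ and degree matrix $D$. For a *pattern* graph $F$, $\hom(F,G)$ is the number of homomorphisms $F\to G$, and $\operatorname{sub}(F,G)$ is the number of subgraphs of $G$ isomorphic to $F$. The set $\operatorname{Spasm}(F)$ consists of the graphs obtained from $F$ by repeatedly identifying nonadjacent vertices and merging parallel edges. It includes $F$.

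Two graphs are *indistinguishable* for a family of models if every model gives them the same output. The family *counts* a graph parameter if indistinguishable graphs always have the same value of it. We write $t$-FWL for the $t$-dimensional folklore WL test, run until stable. We use the following published facts.

- **(F1)** Graphs are indistinguishable for $t$-FWL iff they have equal homomorphism counts from all patterns of treewidth at most $t$ (Dvořák, 2010; Dell et al., 2018).
- **(F2)** If $F$ has treewidth above $t$, then $t$-FWL does not count $\hom(F,\cdot)$ (Neuen, 2024).
- **(F3)** For $s\ge2$, a graph of branchwidth at most $s$ has treewidth at most $\lfloor3s/2\rfloor-1$ (Robertson and Seymour, 1991).
- **(F4)** The functions $\hom(F,\cdot)$ for nonisomorphic $F$ are linearly independent. The function $\operatorname{sub}(F,\cdot)$ is a linear combination of the $\hom(F',\cdot)$ with $F'\in\operatorname{Spasm}(F)$, and all coefficients are nonzero (Lovász, 2012; Curticapean et al., 2017).

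**Coordinates.** Let $Z$ be a symmetric matrix formed from $A$ and diagonal matrices $g(D)$ by linear combinations and products. Write $Z=U\operatorname{diag}(\Lambda)U^T$, where $\Lambda\in\mathbb R^r$ lists the nonzero eigenvalues and $U^TU=I_r$. Following Wang et al., a *coordinate channel* gives point $i$ the $i$-th row of $U\operatorname{diag}(f(\Lambda))$, for a permutation-equivariant function $f$.

All upper bounds on expressivity below hold for every such $Z$ and all channels. This includes the adjacency matrix, the Laplacian, $D+A$ and their normalized versions. For the matching constructions we fix the **default coordinates**: $Z=I+D+A$, so that $r=n$, with the two channels $f=1$ and $f=\Lambda$.

## 3 Set Encoders of Any Order

A *feature of type $(a,\ell)$* assigns a tensor in $(\mathbb R^r)^{\otimes\ell}$ to each $a$-tuple of points. It has $a$ point indices and $\ell$ coordinate indices, and its order is $a+\ell$.

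**Definition 3.1.** Let $s\ge2$ and $\nu\ge1$. An *$(s,\nu)$-encoder* computes a finite sequence of features, each with $a+\ell\le s$ and $a\le\nu$. It starts from the scalar $1$, the matrix $I_r$ and the coordinate channels. Each step is one of the following.

- **Linear combination** of features of the same type.
- **Activation:** an arbitrary function $\mathbb R^d\to\mathbb R$, applied entrywise to $d$ features of the same type $(a,0)$.
- **Product:** multiply the entries of two features and sum over all indices absent from the output. At most $\nu$ distinct point indices are used. Each coordinate index occurs exactly twice among the two input lists and the output list. The output indices are distinct.

The outputs of the encoder are features of type $(0,0)$.

For example, $\sum_\alpha v_{i\alpha}w_{j\alpha}$ and $\sum_jY_{ij}v_{j\alpha}$ are products with $\nu=2$. These form and apply attention scores, and PST is a $(2,2)$-encoder. PSDS passes information through global matrices $\sum_iv_{i\alpha}w_{i\beta}$, and is a $(2,1)$-encoder.

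**Irreducible representations.** Every $O(r)$-equivariant linear or bilinear map between tensor powers is a linear combination of index pairings (Weyl, 1939). The definition therefore includes projections onto irreducible representations, Clebsch–Gordan products, norms and gates. A tensor field network (Thomas et al., 2018) in $\mathbb R^r$ whose representations occur in tensors of order at most $L$ is an $(L+2,2)$-encoder.

**Networks on the adjacency matrix.** For $\nu\ge s$, Lemma A.1 shows that encoders perform every contraction of two node-indexed arrays within order $s$. These contractions span the permutation-equivariant bilinear maps (Maron et al., 2019a). The case $\nu\ge s$ thus also describes ordinary order-$s$ graph networks with all equivariant bilinear layers.

## 4 Width and Load

This section states the characterization. All proofs are in Appendix A.

Let $F$ have edge set $E$. For $P\subseteq E$, let $V(P)$ be the set of vertices incident with $P$, and let $\partial P=V(P)\cap V(E\setminus P)$. A *split* is a partition $(P_1,P_2,P_3)$ of $E$, with empty parts allowed. Put

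$$
\text{width}=\max_j|\partial P_j|,\qquad \text{load}=\sum_{j}|V(P_j)|-|V(E)|.
$$

A vertex $v$ that meets $p(v)\ge1$ parts contributes $p(v)-1$ to the load. Counting vertex by vertex gives

$$
2\,\text{load}=\sum_j|\partial P_j|+|\partial P_1\cap\partial P_2\cap\partial P_3|,
\qquad \text{width}\le\text{load}\le2\,\text{width}. \tag{1}
$$

**Definition 4.1.** A *decomposition* of $Y\subseteq E$ is a rooted binary tree labelled by edge sets. The root is $Y$, each inner node is the disjoint union of its two children, and each leaf has at most one edge. An inner node with children $P_1,P_2$ has the split $(P_1,P_2,E\setminus(P_1\cup P_2))$. The class $\mathcal B(s,b)$ consists of the graphs for which $E$ has a decomposition whose splits all have width at most $s$ and load at most $b$.

By (1), $\mathcal B(s,2s)$ is the class of graphs of branchwidth at most $s$. Define

$$
b(s,\nu)=\min\Bigl\{2s,\ \Bigl\lfloor\frac{3s+\nu}{2}\Bigr\rfloor\Bigr\},\qquad \mathcal B_{s,\nu}=\mathcal B(s,b(s,\nu)).
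$$

**Theorem 4.2.** For each $F\in\mathcal B_{s,\nu}$, a single $(s,\nu)$-encoder outputs $\hom(F,G)$ on all graphs $G$. Two graphs $G,H$ are indistinguishable for $(s,\nu)$-encoders iff $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal B_{s,\nu}$.

Equation (1) explains the threshold. A product has $3s$ slots for indices. A pattern vertex shared by two of its three tensors takes two slots. A vertex shared by all three takes four, unless it is one of the $\nu$ point indices.

Counts from a class of patterns can determine counts from patterns outside that class. The next theorem shows that this does not happen here.

**Theorem 4.3.** If $F\notin\mathcal B_{s,\nu}$, there are graphs $G,H$, indistinguishable for $(s,\nu)$-encoders, with $\hom(F,G)\ne\hom(F,H)$.

**Corollary 4.4.** The $(s,\nu)$-encoders count $\operatorname{sub}(F,\cdot)$ iff $\operatorname{Spasm}(F)\subseteq\mathcal B_{s,\nu}$.

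## 5 Expressivity

One family of models *matches* another if it distinguishes every pair of graphs that the other distinguishes.

### 5.1 Comparison with the WL Hierarchy

**Theorem 5.1.**

1. For $t\ge4$, the $(s,\nu)$-encoders match $t$-FWL iff
$$
s\ \ge\ \max\Bigl\{t+1,\ \Bigl\lceil\frac{4t+2-\nu}{3}\Bigr\rceil\Bigr\}.
$$
2. For $t\ge1$, $t$-FWL matches the $(s,\nu)$-encoders iff $t\ge\lfloor3s/2\rfloor-1$.

Networks on the adjacency matrix therefore match $t$-FWL at order $t+1$, while set encoders of any fixed arity need order $4t/3-O(1)$. At fixed arity, order-$s$ encoders are incomparable with every FWL test of dimension between roughly $3s/4$ and $3s/2$.

### 5.2 The Role of Attention

**Theorem 5.2.** The $(s',\nu')$-encoders match the $(s,\nu)$-encoders iff $s\le s'$ and $b(s,\nu)\le b(s',\nu')$. In particular, order-$s$ transformers and order-$s$ DeepSets are equally expressive for odd $s$, and transformers are strictly more expressive for even $s$.

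The parity comes from (1). The number of slots required is even, so raising $3s+\nu$ by one helps only every second time.

### 5.3 PST and PSDS

A *cactus* is a graph in which every edge lies on at most one cycle. We take PST and PSDS with arbitrary depth and width, and with skip connections that preserve earlier channels.

**Theorem 5.3.** With the default coordinates, PST distinguishes exactly the pairs of graphs that 2-FWL distinguishes. PSDS distinguishes exactly the pairs that differ in the homomorphism count from some cactus. No other choice of coordinates in Section 2 distinguishes more.

Wang et al. show that one PST layer can beat any fixed number of 2-FWL rounds. By Theorem 5.3, that advantage concerns depth only.

**Corollary 5.4.** Measure length in edges. PST counts cycles of length $\ell$ iff $\ell\le7$, and paths of length $\ell$ iff $\ell\le6$. For PSDS the corresponding conditions are $\ell\le5$ and $\ell\le4$.

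Wang et al. suggest linear attention as a way to scale PST. Suppose each score is a sum of terms $g_ih_j$ and $g_ih_j\langle v_i,w_j\rangle$, with scalar features $g,h$ and vector features $v,w$. The sum over $j$ then factors through global tensors of order at most two. Such a model is a $(2,1)$-encoder, so it cannot count 6-cycles at any depth.

## 6 Related Work

**Homomorphism expressivity.** Zhang et al. (2024a) proposed describing a graph network by the patterns it counts. Gai et al. (2025) did this for spectral invariant networks, which lie strictly below 2-FWL (Zhang et al., 2024b). Those networks reduce eigenvectors to invariants and carry no equivariant hidden tensors. Geerts and Reutter (2022) and Puny et al. (2023) analyze permutation-equivariant networks through tensor contractions. Our proof of Theorem 4.2 uses homomorphism tensors as in Grohe et al. (2022).

**Closed classes and width parameters.** Roberson (2022) conjectured that homomorphism counts from a class closed under minors and disjoint unions never determine the count of a pattern outside it. Known cases include bounded treewidth (Neuen, 2024) and cacti (Neuen and Seppelt, 2026). These cover the order-two classes in Theorem 4.3. The theorem establishes the property for all the classes $\mathcal B_{s,\nu}$, including bounded branchwidth, for which we know no earlier proof. We use Roberson's version of the construction of Cai, Fürer and Immerman (1992), together with his parity analysis. The uncrossing technique comes from Robertson and Seymour (1991), Amini et al. (2009) and Diestel and Oum (2021).

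**Tensor networks and equivariant point cloud networks.** Markov and Shi (2008) relate contraction cost to graph width, and Austrin et al. (2022) count homomorphisms along branch decompositions. These works concern evaluating a given tensor network or polynomial, while our lower bounds give inputs on which all encoders agree. Dym and Maron (2021) prove that tensor field networks of unbounded order are universal in $\mathbb R^3$. Hordan et al. (2026) show that order quadratic in the number of points suffices. Neither describes the expressivity of a given order in growing dimension.

## 7 Comparison with Reported Experiments

Table 1 of Wang et al. reports 13 node-level counting tasks. PSDS misses the success threshold on five: the 6-path, 6-cycle, 7-cycle, chordal cycle and triangle-rectangle. Each of these patterns has a non-cactus in its spasm, so even its total count is impossible for PSDS. Of the other eight tasks, Corollary 4.4 excludes only the 5-path. Its reported error is $9.9\pm0.5$, against a threshold of $10$.

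## 8 Conclusion

The expressivity of an equivariant set encoder on graphs is determined by two numbers, width and load. Width is set by the memory exponent, and load also depends on how many points a layer couples. The graph-to-set approach reaches every level of the WL hierarchy, at an asymptotic cost of exactly $4/3$ in that exponent.

## 9 Limitations

The results concern exact arithmetic with unrestricted depth and width. They do not cover arbitrary nonlinear equivariant maps on tensors of order three or more. Networks restricted to some irreducible representations, such as spherical harmonics, obey our upper bounds, but we do not show that they attain them.

## References

- Amini, Mazoit, Nisse, Thomassé. Submodular partition functions. *Discrete Math.*, 2009.
- Arvind, Fuhlbrück, Köbler, Verbitsky. On Weisfeiler–Leman invariance: subgraph counts and related graph properties. *JCSS*, 2020.
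- Austrin, Kaski, Kubjas. Tensor network complexity of multilinear maps. *Theory of Computing*, 2022.
- Cai, Fürer, Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Curticapean, Dell, Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- Dell, Grohe, Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Diestel, Oum. Tangle-tree duality in abstract separation systems. *Adv. Math.*, 2021.
- Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Dym, Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.
- Gai, Du, Zhang, Maron, Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- Geerts, Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- Grohe, Rattan, Seppelt. Homomorphism tensors and linear equations. *ICALP*, 2022.
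- Hordan, Derksen, Petrache, Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- Markov, Shi. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.*, 2008.
- Maron, Ben-Hamu, Shamir, Lipman. Invariant and equivariant graph networks. *ICLR*, 2019a.
- Maron, Ben-Hamu, Serviansky, Lipman. Provably powerful graph networks. *NeurIPS*, 2019b.
- Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*, 2024.
- Neuen, Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602, 2026.
- Puny, Lim, Kiani, Maron, Lipman. Equivariant polynomials for graph neural networks. *ICML*, 2023.
- Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
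- Robertson, Seymour. Graph minors X. Obstructions to tree-decomposition. *JCTB*, 1991.
- Thomas et al. Tensor field networks. arXiv:1802.08219, 2018.
- Wang, Li, Zhang. Graph as point set. *ICML*, 2024. arXiv:2405.02795.
- Weyl. *The Classical Groups*. Princeton, 1939.
- Zhang, Gai, Du, Ye, He, Wang. Beyond Weisfeiler–Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024a.
- Zhang, Zhao, Maron. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024b.

## A Proof

Fix $s,\nu$ and $b=b(s,\nu)$. A split is *admissible* if it has width at most $s$ and load at most $b$. An edge set is *buildable* if it has a decomposition with admissible splits.

### A.1 From Encoders to Array Programs

An *array* of order $m$ is a function $[n]^m\to\mathbb R$. Given three lists of symbols $I_0,I_1,I_2$, with repetitions allowed, the *contraction* of arrays $T_1,T_2$ is

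$$
T_0(\mathbf i)=\sum_{\varphi:\ \varphi(I_0)=\mathbf i}T_1(\varphi(I_1))\,T_2(\varphi(I_2)),
$$

where $\varphi$ ranges over maps from the symbols to $[n]$. A symbol is *shared* if it occurs in all three lists.

A *program* starts from $A$ and the scalar $1$. It applies linear combinations, and contractions that have lists of length at most $s$ and at most $\nu$ shared symbols. Taking $T_2=1$, a program can permute indices and perform four unary operations within order $s$:

- *sum* out an index;
- add a *dummy* index;
- *merge* two indices, by taking a diagonal;
- *double* an index, by embedding it diagonally.

**Lemma A.1.** (a) With the default coordinates, every scalar computed by a program is computed by an encoder. (b) If $G$ and $H$ agree on all scalars computed by programs, they are indistinguishable for encoders, with any coordinates from Section 2.

*Proof.* (a) The rows $u_i$ of $U$ form an orthonormal basis. Store an array $T$ as the feature

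$$
\widehat T=\sum T(i_1,\dots,i_m)\,u_{i_1}\otimes\dots\otimes u_{i_m}.
$$

Contracting a coordinate index with $u_i$ *opens* it into a point index $i$. Multiplying by $u_i$ and summing over $i$ *closes* it again. Each is a single product and preserves the order.

The unary operations need only one point index. To sum out an index, open it and sum. To add a dummy, multiply by $\sum_iu_i$. To merge two indices, open one as $i$, contract the other with $u_i$, and close. To double an index, open it, multiply by $u_i$, and close.

For a general contraction, first merge repeated symbols within each input, and sum out symbols that occur in that list only. Postpone doubled and dummy output indices to the end. Every remaining symbol occurs once in each of two or three lists. Open the at most $\nu$ shared symbols, apply one product, and close them.

Finally, the two channels give $\widehat Z=\sum_i(\operatorname{diag}(\Lambda)u_i)\otimes u_i$, and $A$ is $Z$ minus its diagonal.

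(b) Call a pair of arrays *common* if one program produces them on $G$ and $H$ respectively. On these two graphs, any entrywise function of finitely many arrays agrees with a polynomial. Hence entrywise functions of common arrays of order at most $\nu$ are common. It follows that $g(D)$, $Z$ and all powers of $Z$ are common.

The graphs have equal sizes and equal traces $\operatorname{tr}Z^j$, so their matrices $Z$ have the same spectrum. An equivariant $f$ takes equal values at equal eigenvalues. Thus $UU^T$ and each $U\operatorname{diag}(f(\Lambda))U^T$ are polynomials in $Z$, with the same polynomial for both graphs. They are therefore common.

Turn each feature into an array by applying $U:\mathbb R^r\to\mathbb R^n$ to every coordinate index. The initial features become common arrays. Since $U^TU=I_r$, a product becomes a contraction, and only its point indices can be shared. Linear combinations and activations also preserve common arrays. By induction all outputs are common scalars, so they agree. ∎

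**Lemma A.2.** Consider a contraction with no repetition within a list, with list lengths $\ell_0,\ell_1,\ell_2\le s$, and with $z$ shared symbols. A program can perform it if its *cost* $\ell_0+\ell_1+\ell_2+z$ is at most $3s+\nu$.

*Proof.* Assume $z>\nu$. The lists have $\sum_j(s-\ell_j)\ge z-\nu$ unused slots. Assign $z-\nu$ shared symbols to distinct unused slots.

If a symbol $x$ is assigned to an input, double it there into $x,x'$, and rename it $x'$ in the other input. If it is assigned to the output, rename it $x'$ in the second input, keep both $x,x'$ in the output, and merge them afterwards. In both cases the result is unchanged and neither $x$ nor $x'$ is shared. ∎

### A.2 Proof of Theorem 4.2

**Patterns in the class are computed.** Take a decomposition of $F$ with admissible splits. For a node $Y$, let $T_Y$ be the array indexed by maps $\partial Y\to[n]$ that counts extensions to homomorphisms $(V(Y),Y)\to G$. At a leaf, $T_Y$ is $1$ or is obtained from $A$ by summing out indices.

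At an inner node, $T_{P_1\cup P_2}$ is the contraction of $T_{P_1}$ and $T_{P_2}$ with lists $\partial P_3,\partial P_1,\partial P_2$. By (1), its cost is twice the load, which is at most $3s+\nu$. Lemma A.2 applies. Multiplying $T_E$ by $n$ for each isolated vertex gives $\hom(F,G)$, and Lemma A.1(a) gives the encoder.

**Nothing else is computed.** A *rooted pattern* is a multigraph $F$, with loops allowed, and a list of at most $s$ roots, with repetitions allowed. Its array counts homomorphisms to $G$ with prescribed images of the roots. Adjoin to $E(F)$ a formal edge $\star$ incident with all the roots. The definitions of width and load apply unchanged. Call the rooted pattern *good* if $E(F)$ is buildable as a subset of $E(F)\cup\{\star\}$.

We claim that each array of a program is a linear combination of arrays of good patterns, with coefficients independent of $G$. This holds for $1$ and $A$. By bilinearity, it suffices to contract the arrays of two good patterns $F_1,F_2$, with edge sets $E_1,E_2$.

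The result is the array of the following pattern $F$. Take $F_1\sqcup F_2$, add a vertex for each symbol, and identify each root with the symbols in its positions. The list $I_0$ gives the new roots. Join the two decompositions under a new root node. We check its splits.

Consider an old node of $F_1$, with children $P_1,P_2$. For $P\subseteq E_1$, each vertex of the new boundary of $P$ is the image of a vertex of its old boundary, because all roots of $F_1$ were incident with $\star$. So the width does not increase. A nonroot vertex of $F_1$ contributes to the load as before. A root $x$ contributed exactly

$$
[x\in V(P_1)]+[x\in V(P_2)].
$$

A vertex $v$ formed from such roots now contributes at most $[v\in V(P_1)]+[v\in V(P_2)]$, which is at most the sum of their old contributions. Other vertices contribute nothing. So the load does not increase. The same holds for $F_2$.

The new node has split $(E_1,E_2,\{\star\})$. Assign each position of the three lists to the vertex of $F$ containing its symbol. A vertex that meets at least two parts has a position in each corresponding list. This shows that the width is at most $s$.

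Suppose a vertex meets all three parts and has exactly three positions. Distinct symbols are identified only when a root occupies two positions of one input list. Hence this vertex consists of a single shared symbol, and there are at most $\nu$ such vertices. Every other vertex $v$ has at least $2(p(v)-1)$ positions. Therefore $2\,\text{load}\le3s+\nu$. Also $\text{load}\le2s$ by (1). The claim follows.

A scalar of a program is thus a combination of homomorphism counts from good patterns without roots. A pattern with a loop has count zero. Deleting parallel copies of edges preserves the count and increases neither width nor load. So the patterns may be taken in $\mathcal B_{s,\nu}$, and Lemma A.1(b) completes the proof. ∎

### A.3 Properties of Decompositions

**Lemma A.3.** Let $K$ be a connected set of vertices whose incident edges meet $q$ parts of a split. Then $K$ contributes at least $q-1$ to the load. Moreover, $\mathcal B(s,b)$ is closed under minors and disjoint unions.

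*Proof.* List $K$ so that each vertex after the first has an earlier neighbor. Such a vertex $v$ shares a part with that neighbor, so it adds at most $p(v)-1$ new parts. This proves the first statement.

Deleting an edge increases no $p(v)$ and enlarges no boundary. Contracting an edge does not increase the load, by the first statement. It does not increase $|\partial P|$ either, since this is the load of $(P,E\setminus P,\emptyset)$. For a disjoint union, join the two decompositions under a new root. ∎

Put $\rho(P)=|V(P)|$ and $\lambda(P)=|\partial P|=\rho(P)+\rho(E\setminus P)-\rho(E)$. The function $\rho$ is submodular, so $\lambda$ is symmetric and submodular. Hence

$$
\lambda(X\cup Y)+\lambda(X\cap Y)\le\lambda(X)+\lambda(Y),\qquad
\lambda(X\setminus Y)+\lambda(Y\setminus X)\le\lambda(X)+\lambda(Y). \tag{2}
$$

**Lemma A.4.** Let $(P_1,P_2,P_3)$ be a split. Let $N\subseteq E$ satisfy $\lambda(N)\le\lambda(N')$ whenever $P_1\cap N\subseteq N'\subseteq N$. Passing to $(P_1\cup N,\ P_2\setminus N,\ P_3\setminus N)$ increases neither the load nor the value of $\lambda$ on any part.

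*Proof.* The statement about $\lambda$ follows from (2), using $N'=P_1\cap N$ for the first part and $N'=N\setminus P_j$ for $j=2,3$. With $M=E\setminus N$, submodularity gives

$$
\begin{aligned}
\rho(P_1\cup N)&\le\rho(P_1)+\rho(N)-\rho(P_1\cap N),\\
\rho(P_2\cap M)&\le\rho(P_2)+\rho(M)-\rho(P_2\cup M),\\
\rho(P_3\cap M)&\le\rho(P_3)+\rho(P_2\cup M)-\rho(P_2\cup P_3\cup M).
\end{aligned}
$$

The set $P_2\cup P_3\cup M$ is the complement of $P_1\cap N$. Adding the three lines shows that the new load exceeds the old by at most $\lambda(N)-\lambda(P_1\cap N)\le0$. ∎

Call an edge set *covered* if it is contained in a buildable set.

**Lemma A.5.** If $(P_1,P_2,P_3)$ is admissible and $P_1,P_2$ are covered, then $P_1\cup P_2$ is covered.

*Proof.* First let $B$ be buildable, and let $M\subseteq B$ satisfy $\lambda(M)\le\lambda(M')$ whenever $M\subseteq M'\subseteq B$. We show that $M$ is buildable. Intersect every node of the decomposition of $B$ with $M$. At each inner node apply Lemma A.4, with $N=E\setminus M$ and with the complement of the node as the first part. The hypothesis holds because the complement of each relevant $N'$ lies between $M$ and $B$. So all splits remain admissible.

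Now take buildable sets $B_1\supseteq P_1$ and $B_2\supseteq P_2$. Among admissible splits with $Q_1\subseteq B_1$, $Q_2\subseteq B_2$ and $Q_3\subseteq P_3$, choose one that minimizes $\lambda(Q_1)+\lambda(Q_2)$.

Let $N$ minimize $\lambda$ subject to $Q_1\subseteq N\subseteq B_1$. If $\lambda(N)<\lambda(Q_1)$, Lemma A.4 makes $(N,Q_2\setminus N,Q_3\setminus N)$ a better choice. Thus $Q_1$ is itself a minimizer, and it is buildable by the first paragraph. Likewise $Q_2$ is buildable. Hence $Q_1\cup Q_2=E\setminus Q_3$ is buildable, and it contains $P_1\cup P_2$. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

First let $F=(V,E)\notin\mathcal B_{s,\nu}$ be connected.

**Step 1: the two graphs.** This step is due to Roberson (2022). Let $E(v)$ be the set of edges at $v$. For $x\in\mathbb F_2^V$, the graph $G_x$ has the vertices $(v,\alpha)$ with $\alpha\in\mathbb F_2^{E(v)}$ and $\sum_e\alpha_e=x_v$. Join $(v,\alpha)$ and $(w,\beta)$ if $vw\in E$ and $\alpha_{vw}=\beta_{vw}$. Let $G=G_0$, and let $H=G_x$ for the indicator vector $x$ of one vertex $v_0$.

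A homomorphism $F'\to G_x$ projects to a homomorphism $\varphi:F'\to F$. Those with a given projection are the solutions of

$$
\sum_{e\in E(\varphi(a))}\alpha^a_e=x_{\varphi(a)}\quad(a\in V(F')),\qquad
\alpha^a_{\varphi(aa')}+\alpha^{a'}_{\varphi(aa')}=0\quad(aa'\in E(F')).
$$

The system for $G$ is the homogeneous version of the system for $H$. So $\hom(F',G)\ge\hom(F',H)$, with strict inequality iff the system for $H$ is inconsistent for some $\varphi$. For $F'=F$ and $\varphi$ the identity, the equations add up to $0=1$. Hence $\hom(F,G)>\hom(F,H)$.

Suppose that the inequality is strict for some $F'\in\mathcal B_{s,\nu}$. We will show that $E$ is buildable, a contradiction.

For some $\varphi$, the equations of a vertex set $O$ and an edge set $E'$ of $F'$ add up to $0=1$. Thus $|O\cap\varphi^{-1}(v_0)|$ is odd, and for every vertex $a$ and every $e\in E(\varphi(a))$,

$$
\#\{\text{edges of }E'\text{ at }a\text{ that map to }e\}\equiv[a\in O]\pmod 2. \tag{3}
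$$

Summing (3) over $\varphi^{-1}(v)$ gives $|E'\cap\varphi^{-1}(e)|\equiv|O\cap\varphi^{-1}(v)|$ for $e\in E(v)$. Since $F$ is connected, every edge of $F$ has an odd number of preimages in $E'$. By Lemma A.3 we may assume that $E(F')=E'$.

**Step 2: transporting edge sets.** For $Y\subseteq E'$, let $Y^*\subseteq E$ consist of the edges with an odd number of preimages in $Y$. Then $(E'\setminus Y)^*=E\setminus Y^*$, and

$$
\partial(Y^*)\subseteq\varphi(\partial Y). \tag{4}
$$

To see (4), let $v\notin\varphi(\partial Y)$. Each $a\in\varphi^{-1}(v)$ has all or none of its edges in $Y$. By (3), the parity of $|Y\cap\varphi^{-1}(e)|$ is the same for all $e\in E(v)$. So $v\notin\partial(Y^*)$.

**Step 3: transporting splits.** Let $(Y_1,Y_2,Y_3)$ be an admissible split of $E'$. We find an admissible split $(P_1,P_2,P_3)$ of $E$ with $P_j\subseteq Y_j^*$.

Each edge of $F$ lies in exactly one or in all three of the sets $Y_j^*$. Let $R$ be their intersection, so that $Y_i^*\setminus R=Y_i^*\setminus Y_j^*$ for $i\ne j$. By (4), $\lambda(Y_j^*)\le s$. By (2),

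$$
\lambda(Y_i^*\setminus R)+\lambda(Y_j^*\setminus R)\le2s\qquad(i\ne j).
$$

So there is an index $k$ such that $\lambda(Y_j^*\setminus R)\le s$ for both $j\ne k$. Put $P_k=Y_k^*$, and $P_j=Y_j^*\setminus R$ for $j\ne k$. This split has width at most $s$.

For the load, we show that each $v\in V$ contributes no more than its fibre $\varphi^{-1}(v)$ does. Give each edge of $F$ its membership vector in $(Y_1^*,Y_2^*,Y_3^*)$. This vector is one of $100,010,001,111$, and it determines the part of the edge.

- If $p(v)=2$, then $v$ sees at least two vectors and lies in some $\partial(Y_j^*)$. By (4), its fibre contributes at least one.
- If $p(v)=3$, then $v$ sees at least three vectors. No coordinate is constant on three of the four vectors, so $v$ lies in every $\partial(Y_j^*)$. By (4), its fibre meets every $\partial Y_j$. A vertex contributing one lies in only two of these boundaries. So the fibre contributes at least two.

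The load is therefore at most $b$.

**Step 4: induction.** We show that $Y^*$ is covered for every node $Y$ of the decomposition of $E'$. At a leaf, $Y^*$ has at most one edge. If $Y$ has children $Y_1,Y_2$, take the split from Step 3. Its parts $P_1,P_2$ are covered by induction, and

$$
Y^*=E\setminus Y_3^*\subseteq E\setminus P_3=P_1\cup P_2.
$$

So $Y^*$ is covered by Lemma A.5. At the root, $(E')^*=E$ is covered and hence buildable. This is the required contradiction. By Theorem 4.2, $G$ and $H$ are indistinguishable.

**Disconnected patterns.** By Lemma A.3, some component $F_0$ of $F$ lies outside $\mathcal B_{s,\nu}$. Take $G,H$ for $F_0$, and replace them by $G\sqcup F$ and $H\sqcup F$. Counts from connected patterns are additive over disjoint unions of targets. So counts from connected members of $\mathcal B_{s,\nu}$ still agree, and by multiplicativity so do counts from all members. Every component $C$ of $F$ has $\hom(C,G\sqcup F)\ge\hom(C,H\sqcup F)>0$, and the first inequality is strict for $F_0$. Hence the counts of $F$ differ. ∎

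*Proof of Corollary 4.4.* Sufficiency follows from (F4) and Theorem 4.2. For necessity we use the product argument of Curticapean et al. (2017). The categorical product satisfies $\hom(F',G\times K)=\hom(F',G)\hom(F',K)$. So if $G,H$ are indistinguishable, so are $G\times K$ and $H\times K$, by Theorem 4.2. If $\operatorname{sub}(F,\cdot)$ is counted, then for all $K$,

$$
\sum_{F'\in\operatorname{Spasm}(F)}c_{F'}\bigl(\hom(F',G)-\hom(F',H)\bigr)\hom(F',K)=0,
$$

with all $c_{F'}\ne0$. By linear independence every difference vanishes. Theorem 4.3 then puts each $F'$ in $\mathcal B_{s,\nu}$. ∎

### A.5 Patterns of Large Load

Let $T_h$ be the complete binary tree of depth $h\ge2$. We call its $2^h$ leaves *tips*. A part of a split *owns* a vertex if it contains all edges at that vertex.

**Lemma A.6.** For each $c\ge1$ there is an $h$ with the following property. If $F$ contains $T_h$ as a subgraph, then every decomposition of $E(F)$ with loads at most $c$ has a split in which each part owns a tip.

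*Proof.* Let $m(Y)$ count the tips whose edge in $T_h$ belongs to $Y$. At most $c$ vertices meet more than one part of a split, so a part $P$ with $m(P)>c$ owns a tip. Suppose the conclusion fails. Then every split has a part with $m\le c$.

Descend from the root of the decomposition, always to a child with the larger value of $m$. At the first node $Y$ with $m(E\setminus Y)>c$, we have $m(Y)\ge(2^h-c)/2$. From there on, the smaller child has $m\le c$. So $m$ falls by at most $c$ per step until it is at most one. It thus takes at least $(2^h-c-2)/(2c)$ distinct values, all on sets $Y$ with $|\partial Y|\le c$.

We now bound the number of such values from above. For an edge $e$ of $T_h$, let $w(e)\in\{1,2,4,\dots,2^{h-1}\}$ be the number of tips below it. Let $e^+$ be the edge just above $e$, and put $[e^+\in Y]=0$ if there is none. Telescoping along the path to each tip gives

$$
m(Y)=\sum_{e\in E(T_h)}\bigl([e\in Y]-[e^+\in Y]\bigr)\,w(e).
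$$

A term is nonzero only if the upper end of $e$ is the root of $T_h$ or lies in $\partial Y$. There are at most $2c+2$ such terms, so $m(Y)$ takes at most $(2h+1)^{2c+2}$ values. For large $h$ this is a contradiction. ∎

Let $W_z$ consist of $z$ copies of $T_h$ with corresponding tips identified. Let $W_z^+$ be $W_z$ together with a cycle through the tips in left-to-right order.

**Lemma A.7.** Let $z\ge1$ and let $h$ be large enough in terms of $z$.

1. Every decomposition of $W_z$ has a split of load at least $2z$. If $2z\le b(s,\nu)$, encoders count $\hom(W_z,\cdot)$.
2. Every decomposition of $W_z^+$ has a split of load at least $2z+3$. If $2z+3\le b(s,\nu)$, encoders count $\hom(W_z^+,\cdot)$.

*Proof.* We may assume all loads are at most $2z+3$. Take the split from Lemma A.6. The non-tip vertices of each copy of $T_h$ form a connected set adjacent to all tips. These $z$ sets are disjoint, and each contributes at least two by Lemma A.3.

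In $W_z^+$, the three owned tips are pairwise nonadjacent, since an edge cannot lie in two parts. They cut the cycle into three nonempty open arcs. Each arc meets at least two parts and contributes at least one more.

To count $W_z$, work upwards in $T_h$. For a tree vertex $x$, keep the order-$z$ array that counts homomorphisms from the portion at or below $x$, given the images of the $z$ copies of $x$. At a tip, this is the indicator that all indices agree. At an inner vertex, apply $A$ to each index of each child's array, and multiply the two results entrywise. The product has cost $4z\le3s+\nu$, and $z\le s$, so Lemma A.2 applies. At the root, sum out all indices.

For $W_z^+$, keep two further indices for the first and last tip below $x$, and include the cycle edges between tips below $x$. Apply $A$ to the last-tip index of the left child. In the product, contract it with the first-tip index of the right child. The cost is $3(z+2)+z=2(2z+3)\le3s+\nu$. Also $z+2\le s$, because $2z+3\le2s$. At the root, close the cycle with $A$ and sum. ∎

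### A.6 Proof of Theorem 5.1

The inequality in part 1 is equivalent to $b(s,\nu)\ge2t+1$.

**Sufficiency in part 1.** A pattern of treewidth at most $t$ has a rooted tree decomposition in which bags have size at most $t+1$ and adjacent bags share at most $t$ vertices. Run the usual dynamic program. At each bag, start from the all-ones array. Multiply it, one factor at a time, by the children's arrays and by $A$ for each edge assigned to the bag. Then sum out the vertices absent from the parent.

Each factor has order at most $t$, so each multiplication costs at most $2(t+1)+2t=4t+2$. Lemmas A.1 and A.2 and (F1) give the claim.

**Necessity in part 1.** We construct a pattern $F$ of treewidth at most $t$ that has no decomposition with loads at most $2t$. Theorem 4.3 and (F1) then finish the argument.

Take $h$ from Lemma A.6 with $c=2t$. Take *hubs* $w_0,\dots,w_t$ and five copies of $W_t$, called *branches* $0,\dots,4$. Identify the $t$ tree roots of branch $i$ with the hubs other than $w_i$. This uses $t\ge4$.

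To bound the treewidth, use one central bag containing the hubs. In each branch, give each inner vertex $x$ of $T_h$ the bag of its $t$ copies. Move from this bag to that of an inner child by exchanging one copy at a time, through bags of size $t+1$. For a tip, add it to a new copy of its parent's bag. This is a tree decomposition of width $t$.

Suppose $E(F)$ has a decomposition with loads at most $2t$. For each branch $i$, Lemma A.6 gives a node $y_i$ at which all three parts own a tip of that branch. Each $y_i$ has degree three in the decomposition tree.

Choose a centroid $y$ of $y_0,\dots,y_4$, that is, a node whose removal leaves at most two of them, counted with multiplicity, in each component. Either $y$ is one of the $y_i$, or its removal leaves three components. In both cases $y$ has degree three, and the components correspond to the parts of its split.

If $y_i\ne y$, the part in the direction of $y_i$ contains a whole part of the split at $y_i$. It therefore owns a tip of branch $i$. If $y_i=y$, every part owns such a tip. Hence we can assign the five branches to the parts at $y$, in groups of sizes $2,2,1$, so that each part owns a tip of every branch assigned to it.

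Let $K_j$ consist of $w_j$ and all non-tip vertices of the trees rooted at $w_j$. These $t+1$ sets are disjoint and connected. The set $K_j$ is adjacent to every tip of every branch $i\ne j$. So each $K_j$ meets both parts that received two branches. All but one of them also meet the third part. By Lemma A.3 the load at $y$ is at least $2t+1$, a contradiction.

**Part 2.** If $t\ge\lfloor3s/2\rfloor-1$, apply (F3), (F1) and Theorem 4.2. For the converse, by (F2) it suffices to show that encoders count homomorphisms from the clique on $\lfloor3s/2\rfloor$ vertices.

A program can compute the array of order $k\le s$ that indicates whether its indices form a clique. For $s=2$ this is immediate from $A$. For $s\ge3$, multiply in one edge at a time, at cost at most $2s+4\le3s+1$.

Divide the clique into sets $X_1,X_2,X_3$ of sizes $\lceil s/2\rceil,\lfloor s/2\rfloor,\lfloor s/2\rfloor$. Contract the clique arrays of $X_1\cup X_2$ and $X_2\cup X_3$ over $X_2$. Then contract the result completely with the clique array of $X_1\cup X_3$. Neither step has a shared symbol. ∎

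### A.7 Proof of Theorem 5.2

Write $b'=b(s',\nu')$. If $s\le s'$ and $b\le b'$, then $\mathcal B(s,b)\subseteq\mathcal B(s',b')$, and Theorem 4.2 applies.

Otherwise, by Theorem 4.3 it suffices to give a pattern outside $\mathcal B(s',b')$ that $(s,\nu)$-encoders count. If $s>s'$, take the clique on $\lfloor3s/2\rfloor$ vertices, using Section A.6 and (F3). If $b>b'$, then $b\ge4$ because $b'\ge3$. Take $W_{b/2}$ for even $b$ and $W^+_{(b-3)/2}$ for odd $b$, using Lemma A.7.

Finally, $b(s,1)=b(s,2)=(3s+1)/2$ for odd $s$. For even $s$ the two values are $3s/2$ and $3s/2+1$. ∎

### A.8 Proof of Theorem 5.3 and Corollary 5.4

**Upper bounds.** PST is a $(2,2)$-encoder, so 2-FWL matches it by Theorem 5.1(2).

PSDS is a $(2,1)$-encoder, and $\mathcal B_{2,1}=\mathcal B(2,3)$. We show that this class contains only cacti. A non-cactus contains two vertices joined by three internally disjoint paths. Choose one edge on each path. In any decomposition, a lowest node containing at least two chosen edges has a split that puts the three in different parts. Removing them from the paths leaves two disjoint connected vertex sets, each incident with all three. By Lemma A.3 the load is at least four.

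Both bounds hold for all coordinates, by Lemma A.1(b).

**Lower bounds.** Fix two graphs. On the finitely many values that occur, a sufficiently wide MLP realizes any prescribed function. Say that a vector channel *stores* a matrix $M$ if its value at point $i$ is the $i$-th row of $MU$. The default channels store $I$ and $Z$. The inner product of a channel storing $M$ at $i$ with the channel storing $I$ at $j$ is $M_{ij}$.

In PST, the attention matrix is an MLP of such inner products. So it can be any entrywise function $Y$ of the stored matrices. Applying attention to a channel storing $M$ produces a channel storing $YM$. Applying it to a constant scalar and pooling gives $\sum_{ij}Y_{ij}$. The next 2-FWL color of a pair is determined by its current color and by its entries in the pairwise products of the color indicator matrices, as in Maron et al. (2019b). Hence PST computes every round of 2-FWL and the size of every color class.

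In PSDS, the scalar-vector mixer reads the diagonal of a stored matrix. It also stores $\operatorname{diag}(g)$ for any scalar feature $g$, by rescaling the channel storing $I$. In particular it can store $A$. From channels storing $M$ and $I$, the aggregator forms the global matrix $U^TM^TU$. Applying this to a channel storing $N$ produces a channel storing $NM$.

The homomorphism vector of a connected rooted cactus is the entrywise product, over the blocks at the root, of vectors

$$
\operatorname{diagonal}\bigl(A\operatorname{diag}(g_1)A\cdots\operatorname{diag}(g_{\ell-1})A\bigr).
$$

Here $\ell$ is the length of the block, a bridge is treated as $\ell=2$, and the $g_j$ are the vectors of the smaller rooted cacti attached to the block's other vertices. By induction and sum pooling, PSDS computes the count of every connected cactus. These determine the counts of all cacti. ∎

*Proof of Corollary 5.4.* The thresholds for PST are those of 2-FWL, which counts precisely the cycles and paths with at most seven vertices (Arvind et al., 2020).

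The proof above and Theorem 4.3 show that $\mathcal B_{2,1}$ is exactly the class of cacti, and that PSDS matches all $(2,1)$-encoders. So Corollary 4.4 applies to PSDS. The spasm of a path of length $\ell$ consists of the connected graphs whose edges can all be covered by a walk of length $\ell$. For a cycle, the walk must be closed.

The only connected non-cactus with at most five edges is $K_4$ minus an edge. It has an Euler trail and no Euler circuit. Thus it has covering walks of every length $\ell\ge5$ and of no smaller length. It has no covering closed walk of length at most five. Its two triangles give one of length six, and a triangle together with the 4-cycle gives one of length seven. Traversing an edge back and forth gives all greater lengths. ∎
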